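# THE HARDEST DENSITIES FOR THE GRENANDER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study the maximal $L_1$-risk of the Grenander estimator over the nonincreasing densities on $(0,1]$ that are bounded by a fixed $M>1$. Multiplied by $n^{1/3}$, this risk has a limit. The limit exceeds the maximum of the classical formula for smooth densities by a universal factor, which lies between 1.06 and 1.98. The densities attaining the maximal risk converge to an explicit continuous density. Nevertheless, on each compact subinterval of $(0,1)$ and for large $n$, they are step functions whose number of steps has exact order $n^{1/3}$.

MATHEMATICS SUBJECT CLASSIFICATION: Primary: 62G07, 62G20, Secondary: 60J65, 62C20.

KEY WORDS & PHRASES: monotone densities, maximal risk, least favourable densities, concave majorant, Brownian motion, ballot theorems.

## 1. INTRODUCTION

Fix $M>1$, and write $\mathcal F_M$ for the set of nonincreasing, left continuous probability densities on $(0,1]$ that are bounded by $M$. Given a sample of size $n$ from $f\in\mathcal F_M$, the estimator $f_n$ of Grenander (1956) is the left derivative of the least concave majorant of the empirical distribution function $F_n$. Its risk is $R_n(f)=E_f\|f_n-f\|_1$. For smooth $f$ with nonvanishing derivative, Groeneboom (1985, Remark 3.3) found that

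$$n^{1/3}R_n(f)\to\kappa_0J(f),\qquad J(f)=\int_0^1|\tfrac12f'f|^{1/3},\qquad \kappa_0=2E|V|=0.8254\ldots\tag{1.1}$$

Here $V$ is the point where $W(t)-t^2$ is maximal, and $W$ is two-sided standard Brownian motion. The accompanying central limit theorem is proved in full in Groeneboom, Hooghiemstra & Lopuhaä (1999), and is extended in Kulikov & Lopuhaä (2005) and Durot (2007). We define $J(f)$ for every $f\in\mathcal F_M$, using the almost everywhere derivative.

Which density is the hardest one for $f_n$? Formula (1.1) suggests maximizing $J$, which ignores jumps and vanishes on step functions. For densities that may vary with $n$, the best results we know of determine the risk up to a constant factor: see Birgé (1989) for the $L_1$-risk of $f_n$, Zhang (2002) for isotonic regression, and Cator (2011) for estimation at a point. They do not show that the normalized maximal risk has a limit, or where the maximum is attained.

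It turns out that (1.1) predicts the overall shape of the hardest densities, but neither their risk nor their fine structure. In Section 2 a constant $\kappa>\kappa_0$ is obtained from an extremal problem for Brownian motion. In Section 3 we show that the largest asymptotic risk along sequences tending to $f\in\mathcal F_M$ is exactly $\kappa J(f)$, and we deduce the limit of the maximal risk. In Section 4 we show that, for large $n$ and away from the end points, the exact maximizers of $R_n$ are histograms with order $n^{1/3}$ cells. We characterize $\kappa$ and give bounds for it, but we do not obtain it in closed form.

## 2. AN EXTREMAL PROBLEM FOR BROWNIAN MOTION.

Let $\theta$ be bounded and nonincreasing on a compact interval $A$. Its *drop* $\Delta(A)$ is its oscillation over the interior of $A$. Let $\Phi$ be a primitive of $\theta$, and let $\hat\theta$ be the slope of the least concave majorant of $Y=W+\Phi$ on $A$. Put $\rho(\theta)=E\int_A|\hat\theta-\theta|$, and

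$$r(x)=\sup\{\rho(\theta):A=[0,1],\ \Delta(A)\le x\},\qquad \kappa=\inf_{x>0}\,(2/x)^{1/3}r(x).$$

**THEOREM 2.1.**

(i) *For all $x>0$,* $\ \kappa(x/2)^{1/3}\le r(x)\le\kappa(x/2)^{1/3}+2x^{-1/3}$.

(ii) $3(2\pi)^{-2/3}\le\kappa\le2^{5/3}(EV^2)^{1/2}$.

**Remark 2.1.** Groeneboom & Wellner (2001) computed $E|V|=0.41273\ldots$ and $EV^2=0.26355\ldots$. Hence $0.881<\kappa<1.630$ and $1.06<\kappa/\kappa_0<1.98$. The lower bound comes from a staircase with equal steps.

**Remark 2.2.** Adding a constant to $\theta$ does not change $\rho(\theta)$. By Brownian scaling, with noise $\sigma W$ on an interval of length $\ell$, the maximal risk over functions of drop at most $\Delta$ is

$$\sigma\sqrt\ell\;r(\Delta\sqrt\ell/\sigma).\tag{2.1}$$

So (i) gives the maximal $L_1$-risk of isotonic regression in white noise, with an explicit remainder.

We begin with a deterministic lemma. In it, $Y$ is either continuous, or a linear function plus a positive multiple of an empirical distribution function. We assume that $Y$ is continuous at all end points and division points used. Let $\hat Y_A$ be the least concave majorant of $Y$ on $A$, let $\omega(A)$ be the oscillation of $Y-\Phi$ on $A$, and put

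$$L(A)=\int_A|\hat Y_A'-\theta|.$$

This is the total variation of $\hat Y_A-\Phi$. Comparisons like the first inequality in (a) go back to Birgé (1989).

**Lemma 2.1.**

(a) *Let $t_1<\dots<t_{k-1}$ divide $A$ into $A_1,\dots,A_k$, and put $\Gamma=\hat Y_A-Y$. Then*

$$L(A)\le\sum_jL(A_j)\le L(A)+2\sum_j\Gamma(t_j).$$

(b) $L(A)\le3\omega(A)+2|A|\Delta(A)$.

(c) *If $Y_k\to Y$ uniformly on $A$, with $Y$ continuous, and $\theta_k\to\theta$ in $L_1$, then the corresponding values of $L(A)$ converge.*

*Proof.* (a) Restriction to a subinterval can only decrease $\Gamma$, so it suffices to treat one division point $t$. If $\Gamma(t)=0$, the division changes nothing. Otherwise $\hat Y_A$ is linear on an interval $[u,v]$ around $t$, and equals $Y$ at $u$ and $v$. Let $Z$ be the function obtained by joining the two new majorants. Then $Z\le\hat Y_A$, with equality outside $(u,v)$.

On $[u,v]$ the function $D=\hat Y_A-\Phi$ is convex, so its variation is $D(u)+D(v)-2\min D$. The function $Z-\Phi$ has the same end values and lies below $D$, so its variation is at least as large. This is the first inequality.

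Next, $\hat Y_A-Z$ is nonnegative, vanishes at $u$ and $v$, and is convex on $[u,t]$ and on $[t,v]$. Its variation is therefore $2\Gamma(t)$, which gives the second inequality.

(b) For $A=[s,t]$ we have

$$\int_A|\hat Y_A'|=2\max_AY-Y(s)-Y(t).\tag{2.2}$$

After subtracting linear functions we may assume $0\le\theta\le\Delta(A)$ and $Y(s)=\Phi(s)=0$. Then (2.2) is at most $3\omega(A)+\Phi(t)$, and $\int_A|\theta|=\Phi(t)\le|A|\Delta(A)$.

(c) The majorants converge uniformly, so their slopes converge almost everywhere. By (2.2) the $L_1$-norms of the slopes converge. Hence the slopes converge in $L_1$. $\square$

*Proof of Theorem 2.1.* By Lemma 2.1(b), $r$ is finite.

*Step 1: the infimum is a limit.* Let $\theta$ have drop at most $y$ on $[0,1]$, and fix $x>0$. Fill in the jumps of its graph to obtain a continuous curve. Mark off successive arcs of width $\ell_j$ and height $h_j$ with $h_j\sqrt{\ell_j}=x$, until the corresponding product for the remaining arc is less than $x$. There are finitely many arcs, since $\ell_j\ge(x/y)^2$. By Lemma 2.1(a), (2.1) and Hölder's inequality,

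$$\rho(\theta)\le r(x)\Big(1+\sum_j\sqrt{\ell_j}\Big)=r(x)\Big(1+x^{-1/3}\sum_j\ell_j^{2/3}h_j^{1/3}\Big)\le r(x)\big(1+(y/x)^{1/3}\big).$$

It follows that $(2/y)^{1/3}r(y)\to\kappa$ as $y\to\infty$.

*Step 2: periodic repetition.* Let $\theta$ have drop at most $x\ge0$ on $(0,1)$, and let $h>0$. Extend $\theta$ to $\mathbb R$ by $\theta(t+1)=\theta(t)-(x+h)$. The extension is nonincreasing and falls by at least $h$ at every integer. Let $\rho_k$ be its risk on $[0,k]$.

For an integer $0<j<k$ and $y>0$, put

$$a_\pm=\sup_{s>0}\{W(j\pm s)-W(j)-y\}/s.$$

Since $P\{\sup_{s\ge0}(W(s)-as)>y\}=e^{-2ay}$, these are independent exponential variables with rate $2y$. If $a_++a_-\le h$, the line through $(j,Y(j)+y)$ with slope $\theta(j+)+a_+$ lies above $Y$. Therefore

$$P\{\Gamma(j)>y\}\le(1+2hy)e^{-2hy},\qquad E\,\Gamma(j)\le1/h.$$

Lemma 2.1(a) now gives

$$\rho_k\ge k(\rho(\theta)-2/h).\tag{2.3}$$

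On the other hand, $\rho_k\le\sqrt k\,r(k^{3/2}(x+h))$ by (2.1). Letting $k\to\infty$ and using Step 1, we obtain

$$r(x)\le\kappa\big((x+h)/2\big)^{1/3}+2/h.\tag{2.4}$$

By (2.2), $r(0)=2E\max_{[0,1]}W=\sqrt{8/\pi}$. Taking $x=0$ and $h=\sqrt{8\pi}$ in (2.4) gives $\kappa\ge3(2\pi)^{-2/3}$.

*Step 3: the upper bound for $\kappa$.* Put $\kappa_1=2^{5/3}(EV^2)^{1/2}$. Suppose that $\theta$ is nonincreasing on $\mathbb R$ and that $\theta(t)+2t$ has period $T$. We claim that its risk on $[0,\ell]$ is at most $(\kappa_1+o(1))\ell$ as $\ell\to\infty$.

Granting this, take $h=1$ in Step 2 and rescale to the period $T=((x+1)/2)^{2/3}$. Then (2.3) gives $r(x)-2\le\kappa_1((x+1)/2)^{1/3}$ for all $x$, so $\kappa\le\kappa_1$.

To prove the claim we use a penalized supremum of the kind studied by Chatterjee (2014). We may assume that $\theta(t)+2t$ has mean zero over a period. Let $q_0$ and $q_0+e$ be nonincreasing, with inverses $u_0$ and $u$, where $e$ is bounded and compactly supported. Define $\int e\,dW$ pathwise as $-\int W\,de$. Fubini's theorem gives

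$$\sigma\!\int e\,dW-\tfrac12\!\int e^2=\int\Big\{\sigma W(u(a))-\sigma W(u_0(a))+\int_{u_0(a)}^{u(a)}(q_0(t)-a)\,dt\Big\}da.\tag{2.5}$$

Let $\tilde\theta$ be $\hat\theta$ truncated to $[\theta(\ell-),\theta(0+)]$. Then

$$\int_0^\ell|\hat\theta-\tilde\theta|\le2\max_{[0,\ell]}W-W(\ell),$$

which has expectation $O(\sqrt\ell)$. Put $e=\tilde\theta-\theta$ on $(0,\ell)$ and $e=0$ elsewhere.

For $\theta(\ell-)<a<\theta(0+)$, the inverse of $\theta+e$ maximizes $Y(t)-at$ on $[0,\ell]$. So (2.5), with $q_0=\theta$ and $\sigma=1$, shows that $s\int e\,dW-\frac12s^2\int e^2$ is maximal over $s\in[0,1]$ at $s=1$. Consequently

$$\int e\,dW\ge\int e^2.$$

For $0\le s\le T$, construct $e_s$ in the same way, using the same $W$, the function $\theta(\cdot+s)+2s$ and the interval $[-s,\ell-s]$. Let $\bar e=T^{-1}\int_0^Te_s\,ds$. Then $-2t+\bar e(t)$ is nonincreasing, and $\bar e$ vanishes outside $[-T,\ell]$. By stationarity of the increments of $W$ and Jensen's inequality,

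$$\tfrac32E\!\int e^2\le E\Big\{2\!\int e\,dW-\tfrac12\!\int e^2\Big\}\le E\Big\{2\!\int\bar e\,dW-\tfrac12\!\int\bar e^2\Big\}.$$

Apply (2.5) with $q_0(t)=-2t$ and $\sigma=2$. Only levels $a\in[-2\ell,2T]$ contribute, so the right side is at most

$$2(\ell+T)\,E\max_t\{2W(t)-t^2\}=2^{7/3}(\ell+T)\,m(1),$$

where $m(c)=E\max_t\{W(t)-ct^2\}$.

We have $m(c)=c^{-1/3}m(1)$ and $m(c)\ge m(1)-(c-1)EV^2$, with equality at $c=1$. This gives the known identity $m(1)=3EV^2$ (see Janson (2013)). Thus $E\int e^2\le\kappa_1^2(\ell+T)$, and the claim follows by the Cauchy–Schwarz inequality.

Finally, the lower bound in (i) is the definition of $\kappa$. The upper bound follows from (2.4) with $h=2x^{1/3}$, since $\kappa<1.63$. $\square$

## 3. THE MAXIMAL $L_1$-RISK.

For $\gamma>-1$, consider

$$f^*(t)=\frac{M\sqrt{1-t}}{1+\gamma-\gamma\sqrt{1-t}},\qquad0<t\le1.$$

Its integral decreases continuously and strictly from $M$ to $0$ as $\gamma$ increases. We fix the unique $\gamma$ for which $f^*$ is a density.

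**THEOREM 3.1.** *Let $f\in\mathcal F_M$.*

(i) *If $g_n\in\mathcal F_M$ and $\|g_n-f\|_1\to0$, then $\limsup n^{1/3}R_n(g_n)\le\kappa J(f)$.*

(ii) *There is such a sequence with $n^{1/3}R_n(g_n)\to\kappa J(f)$.*

**THEOREM 3.2.** *The maximum of $R_n$ over $\mathcal F_M$ is attained, and*

$$n^{1/3}\max_{\mathcal F_M}R_n\to\kappa J(f^*)=\kappa\Big(1+\frac\gamma M\Big)\Big(\frac M{2+2\gamma}\Big)^{2/3}.$$

*The density $f^*$ is the unique maximizer of $J$ on $\mathcal F_M$. Every sequence of maximizers of $R_n$ converges to $f^*$ in $L_1$, and uniformly on compact subsets of $(0,1)$.*

**Remark 3.1.** Thus (1.1) is not locally uniform at any density to which it applies. At each of them it underestimates the local maximal risk by the same factor $\kappa/\kappa_0$.

**Remark 3.2.** For $M=3/2$ we have $\gamma=0$ and $f^*(t)=\frac32\sqrt{1-t}$. The maximal risk is then asymptotic to $\kappa(3/4)^{2/3}n^{-1/3}$.

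Let the sample have density $g\in\mathcal F_M$ and distribution function $G$. We use Lemma 2.1 with $Y=F_n$ and $\theta=g$, so that $R_n(g)=EL([0,1])$. In this section $C$ denotes constants depending only on $M$.

Let $A$ have probability $p$. Condition on the number of observations in $A$, and use the inequality of Dvoretzky, Kiefer & Wolfowitz (1956) together with the binomial moments. This gives

$$E\omega(A)\le C(p/n)^{1/2},\qquad E\omega(A)^4\le C(p^2/n^2+p/n^3).\tag{3.1}$$

Dividing $A$ into $\lceil n^{1/3}\rceil$ equal parts and using Lemma 2.1(a),(b), we get

$$n^{1/3}EL(A)\le C\{(b|A|)^{1/2}+b|A|\}\qquad\text{if }g\le b\text{ on }A.\tag{3.2}$$

**Lemma 3.1.** *Let $A_n=[s_n,s_n+\ell_n]\subset[0,1]$, with $\ell_n\to0$ and $n\ell_n\to\infty$. Let $g_n\in\mathcal F_M$ and $b_n\to b>0$. Suppose that the functions*

$$\theta_n(y)=\sqrt{n\ell_n}\,\{g_n(s_n+\ell_ny)-b_n\},\qquad0<y<1,$$

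*are uniformly bounded and converge in $L_1$ to $\theta$. Then, under $g_n$,*

$$\sqrt{n/\ell_n}\;EL(A_n)\to\sqrt b\,\rho(\theta/\sqrt b).$$

*Proof.* Consider the local empirical process

$$\sqrt{n/\ell_n}\,\{(F_n-G_n)(s_n+\ell_ny)-(F_n-G_n)(s_n)\},\qquad0\le y\le1.\tag{3.3}$$

It converges in law to $\sqrt b\,W$ in the uniform metric. This follows from Donsker's theorem, conditionally on the number of observations in $A_n$, and the central limit theorem for that number.

The variable $\sqrt{n/\ell_n}\,L(A_n)$ is the functional $L$ for the noise (3.3) and the function $\theta_n$. Lemma 2.1(c) gives convergence in law. Lemma 2.1(b) and (3.1) give uniform integrability. $\square$

*Proof of Theorem 3.1(i).* We prove more generally that, for every compact interval $B\subset[0,1]$,

$$\limsup n^{1/3}E_{g_n}L(B)\le\kappa\int_B|\tfrac12f'f|^{1/3}.\tag{3.4}$$

Fix $c,\lambda>0$. Consider all $g\in\mathcal F_M$ and all intervals $A$ on which $g\ge c$, with $|A|$ and $\Delta(A)$ at most $\lambda n^{-1/3}$. Write $b$ for the supremum of $g$ over the interior of $A$. For large $n$, all such pairs satisfy

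$$EL(A)\le\kappa|A|^{2/3}\big(b\Delta(A)/2n\big)^{1/3}+C(|A|/n)^{1/2}.\tag{3.5}$$

For $|A|\le n^{-1/2}$ this follows from Lemma 2.1(b) and (3.1). Suppose it failed along a sequence of longer intervals. By Helly's theorem we could pass to a subsequence to which Lemma 3.1 applies, and along which $\sqrt{n|A|}\,\Delta(A)$ converges. By Theorem 2.1 and the monotonicity of $r$, we have $r(x)\le\kappa(x/2)^{1/3}+4$ for all $x\ge0$. This gives a contradiction once $C>4\sqrt M$.

Now let $I$ be any interval on which $g\ge c$, and let $k=\lceil Mn^{1/3}/\lambda\rceil$. Cut $I$ at the multiples of $1/k$, and at the points where $g$ crosses a multiple of $M/k$. This gives at most $2k$ intervals to which (3.5) applies. Summing and using Hölder's inequality, we obtain

$$n^{1/3}EL(I)\le\kappa|I|^{2/3}\big(\tfrac12\Delta(I)\sup_Ig\big)^{1/3}+C\lambda^{-1/2}+o(1).\tag{3.6}$$

Here $\lambda$ can be taken arbitrarily large.

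Divide $B$ into $m$ intervals $I_j=[t_{j-1},t_j]$ of length at most $2/m$, such that $f$ is continuous at the interior division points. At these points $g_n\to f$.

Apply (3.2) to the first and last intervals, and to the interval, if there is one, with $f(t_{j-1})>0=f(t_j)$. Together they contribute $O(m^{-1/2})$. The other intervals with $f(t_{j-1})=0$ contribute nothing in the limit, again by (3.2). To the remaining intervals apply (3.6). The left side of (3.4) is then at most

$$\kappa\sum_j|I_j|\Big(\tfrac12f(t_{j-1})\frac{f(t_{j-1})-f(t_j)}{|I_j|}\Big)^{1/3}+O(m^{-1/2}),$$

where we put $f(0)=f(0+)$.

The sum is the integral of a step function which tends to $|\frac12f'f|^{1/3}$ almost everywhere as $m\to\infty$. The cube of this step function has integral at most $M^2/2$. Uniform integrability now gives (3.4). $\square$

*Proof of Theorem 3.1(ii).* By (i) and a diagonal argument, it suffices to find sequences $g_n\to f$ for which $\liminf n^{1/3}R_n(g_n)$ is arbitrarily close to $\kappa J(f)$.

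We first reduce to piecewise linear $f$, with jumps allowed. On each of $m$ equal intervals $(s,t]$, let $\bar f$ be the mean of $f$. Replace $f$ there by the linear function with mean $\bar f$ and drop $2\min\{f(s+)-\bar f,\ \bar f-f(t)\}$. The resulting densities lie in $\mathcal F_M$ and tend to $f$, and their slopes tend to $f'$ almost everywhere. By Fatou's lemma, the lower limit of their $J$-values is at least $J(f)$. Another diagonal argument completes the reduction.

So let $f$ be piecewise linear. Fix a small $c>0$ and a large $x$. Choose a nonincreasing $\vartheta$ on $(0,1)$ with integral zero, drop at most $x$, and $\rho(\vartheta)\ge\kappa(x/2)^{1/3}-1$.

Up to finitely many points, the set $\{f\ge c,\ f'<0\}$ is a finite union of intervals $I$ on which $f$ is linear. On such an interval, write $-d$ for the slope and $b=\sup_If$. By Lemma 2.1(b),(c), the function $\sigma\rho(\vartheta/\sigma)$ is continuous in $\sigma$. We may therefore take the intervals so short that

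$$\sigma\rho(\vartheta/\sigma)\ge\rho(\vartheta)-1\qquad\text{for }\ \inf_If/b\le\sigma^2\le1.$$

For each $I$, define $\delta$ and $\ell$ by

$$\delta=\Big(\frac{bd}{n(x+1)}\Big)^{1/3},\qquad d\ell=(x+1)\delta,\qquad\text{so that}\quad\delta\ell=(b\ell/n)^{1/2}.$$

Divide $I$ into cells of length $\ell$, allowing the last one a length in $[\ell,2\ell)$. On the first and last cells replace $f$ by its mean. On every other cell $A=[s,s+\ell]$ replace it by

$$f(s+\ell/2)+\delta\,\vartheta((t-s)/\ell).$$

Call the left continuous version of the result $g_n$. It falls by at least $\delta$ between adjacent cells. On $I$ it has the same integral as $f$ and stays within the range of $f$. Hence $g_n\in\mathcal F_M$ and $g_n\to f$. By Lemma 3.1 and a subsequence argument, for large $n$ all inner cells satisfy

$$EL(A)\ge\delta\ell\,\{\kappa(x/2)^{1/3}-3\}.$$

It remains to bound the cost of cutting at a point $t$ between two cells. Put $Z=F_n-G_n$. Using a line of slope $\frac12\{g_n(t-)+g_n(t+)\}$, we see that

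$$\Gamma(t)\le\sup_y\{Z(y)-Z(t)-\tfrac12\delta|y-t|\}.$$

Let $\omega_k$ be the oscillation of $Z$ on $\{|y-t|\le2^k\ell\}$. From $(z-a)_+\le z^4/a^3$ and (3.1),

$$E\,\Gamma(t)\le E\omega_0+\sum_{k\ge1}\frac{E\omega_k^4}{(2^{k-2}\delta\ell)^3}\le Cc^{-2}\delta\ell.$$

There are $|I|/\ell+O(1)$ cells in $I$. Lemma 2.1(a) therefore gives

$$\liminf n^{1/3}R_n(g_n)\ge\frac{\kappa(x/2)^{1/3}-3-Cc^{-2}}{(x+1)^{1/3}}\sum_I|I|(bd)^{1/3}.$$

The sum is at least $\int_{\{f\ge c\}}|f'f|^{1/3}$. Let $x\to\infty$ and then $c\to0$. $\square$

*Proof of Theorem 3.2.* Put $\beta=\gamma/M$, so that $1+\beta y>0$ on $[0,M]$. For $f\in\mathcal F_M$, Hölder's inequality and the monotonicity of $f$ give

$$J(f)^3\le\Big(\int_0^1(1+\beta f)\Big)^2\int_0^1\frac{f|f'|}{2(1+\beta f)^2}\le(1+\beta)^2\int_0^M\frac{y\,dy}{2(1+\beta y)^2}.$$

The second inequality is an equality exactly when $f(0+)=M$, $f(1)=0$, and $\int_0^{f(t)}y(1+\beta y)^{-2}dy$ is absolutely continuous in $t$. Given this, the first is an equality exactly when $f|f'|$ is almost everywhere a positive constant times $(1+\beta f)^3$.

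Together these conditions say that $\{f/(1+\beta f)\}^2$ decreases linearly from $M^2/(1+\gamma)^2$ to $0$, that is, $f=f^*$. In that case

$$|\tfrac12f'f|^{1/3}=(1+\beta f)\big(M/(2+2\gamma)\big)^{2/3},$$

which gives the value of $J(f^*)$.

The class $\mathcal F_M$ is compact in $L_1$, and $|R_n(f)-R_n(g)|\le(n+1)\|f-g\|_1$. So maximizers exist. Theorem 3.1(ii) gives $\liminf n^{1/3}\max R_n\ge\kappa J(f^*)$. Applying Theorem 3.1(i) to convergent subsequences of maximizers gives the matching upper bound, and shows that their only possible limit is $f^*$. Local uniform convergence follows from monotonicity and the continuity of $f^*$. $\square$

## 4. THE FINE STRUCTURE OF THE LEAST FAVOURABLE DENSITIES.

**THEOREM 4.1.** *Let $0<u<v<1$. There are positive constants $c$, $C$ and $n_0$, depending only on $M,u,v$, with the following property. If $n\ge n_0$ and $g$ maximizes $R_n$ over $\mathcal F_M$, then $g$ is a step function on $[u,v]$, and its number of jumps there lies between $cn^{1/3}$ and $Cn^{1/3}$.*

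**Remark 4.1.** A fixed step function has risk $O(n^{-1/2})$. The hardest densities thus belong, locally, to a family whose individual members are the easiest to estimate.

**Remark 4.2.** The reason is that $f_n$ hardly responds to perturbations of $g$ on intervals much shorter than its own steps. In such directions the risk inherits the convexity of the loss, so a maximizer cannot be perturbed both ways. To make this quantitative we need a lower bound for the density of $f_n(t)$ at the point $g(t)$.

We first prove an inequality of ballot type.

**Lemma 4.1.** *Let $U_1<\dots<U_k$ be uniform order statistics on $[0,1]$, and let $m\ge1$ and $0<\eta\le1$. Each of the events*

$$\{U_i\ge(1-\tfrac12\eta)(i-m)/k\ \text{ for all }i\},\qquad\{U_i\le(1+\eta)(m+i-1)/k\ \text{ for all }i\}$$

*has probability at least $1-e^{-\eta m/4}$.*

*Proof.* Let $N(y)$ be the number of points in $[0,y]$. At a stopping time $y$, the remaining points are conditionally independent and uniform on $(y,1]$.

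For the first event put $\lambda=k/(1-\frac12\eta)$ and $Q(y)=N(y)-\lambda y$. The event is $\{\sup Q\le m\}$. At time $0$, and whenever $Q$ reaches a new maximum, at most $k(1-y)$ points remain.

By Daniels (1945), a uniform empirical distribution function exceeds the line $y/\alpha$ somewhere with probability $\alpha$, for $0<\alpha\le1$. So a further record has conditional probability at most $1-\frac12\eta$. Each record raises the maximum by at most one. Hence $P\{\sup Q>m\}\le(1-\frac12\eta)^m$.

For the second event put $\lambda=k/(1+\eta)$ and $Q(y)=\lambda y-N(y)$. This process has no upward jumps. When it first reaches an integer $j\ge0$, at a time $y<1$, the number $l$ of remaining points is at least $k(1-y)$. Let $D_1,\dots,D_{l+1}$ be the spacings of these points in $(y,1]$. The variables $1-\lambda D_i$ are exchangeable and at most $1$, and their sum $S$ is at least $(l+1)\eta/(1+\eta)$.

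At least $S$ cyclic shifts of these variables have all partial sums positive. Indeed, in the periodic extension the future minimum of the partial sums gains $S$ per period. It increases only at the starting points of such shifts, and by at most $1$ each time.

Thus with conditional probability at least $\eta/(1+\eta)$ all partial sums are positive, and then $Q$ never reaches $j+1$. The second event therefore fails with probability at most $(1+\eta)^{-\lfloor m\rfloor}\le e^{-\eta m/4}$. $\square$

From now on, $g=g_n$ is an arbitrary sequence of maximizers, extended by zero beyond $1$. Fix $0<u'<u$ and $v<v'<1$. Constants may depend on $M,u',v'$. By Theorem 3.2, $g\ge b_0>0$ on $[u',v']$ for large $n$.

**Lemma 4.2.** *There are positive constants $c_0$ and $N_0$ such that the following holds for large $n$. If $t\in[u',v']$, $N_0/n\le w\le n^{-1/3}$, and $\Delta([t-w,t+w])\le(nw)^{-1/2}$, then*

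$$\liminf_{\delta\downarrow0}\ \delta^{-1}P\{|f_n(t)-g(t)|\le\delta\}\ge c_0\sqrt{nw}.$$

*Proof.* Write $b=g(t)$, let $N(A)$ count the observations in $A$, and put

$$S_+(a)=\sup_{s\ge0}\{N(t,t+s]-nas\},\qquad S_-(a)=\sup_{0\le s\le t}\{nas-N(t-s,t]\}.$$

The first is nonincreasing in $a$ and the second is nondecreasing. By considering where $F_n(y)-ay$ is maximal, as in the switch relation of Groeneboom (1985), we have almost surely

$$S_+(a)\le S_-(a)\Rightarrow f_n(t)\le a,\qquad S_+(a)\ge S_-(a)\Rightarrow f_n(t)\ge a.\tag{4.1}$$

Abbreviate $S_\pm=S_\pm(b)$. If $P\{S_+=S_-\}>0$, then $f_n(t)$ has an atom at $b$ and there is nothing to prove. So we exclude ties.

By the assumption on the drop,

$$S_\pm/\sqrt{nw}\ \ge\ \sup_{0\le s\le1}\{Z^\pm(s)-s\},$$

where $Z^\pm$ are, up to sign, local empirical processes as in (3.3). Along any sequence with $nw\to\infty$ and $b$ convergent, they tend to $\sqrt b\,W$. Also $\sup_{0\le s\le1}\{\sqrt{b_0}\,W(s)-s\}>0$ almost surely. Hence there is $c_1>0$ such that, for $N_0$ and $n$ large,

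$$P\{\min(S_+,S_-)<m_0\}\le0.05,\qquad m_0=c_1\sqrt{nw}.$$

By increasing $N_0$ we can make $m_0$ as large as we wish.

The event $\mathcal E=\{F_n(t)\ge G(t)\}$ has probability tending to $\frac12$, uniformly in $t$. So one of the events

$$\mathcal E\cap\{S_+>S_-\ge m_0\},\qquad\mathcal E\cap\{S_->S_+\ge m_0\}$$

has probability at least $0.2$. We treat the two cases in turn.

*The first case.* Condition on the observations in $(0,t]$. They determine $\mathcal E$, $m=S_-$ and $k=N(t,1]$. With probability at least $0.1$ they are such that $\mathcal E$ holds, $m\ge m_0$, and the conditional probability of $\{S_+\le m\}$ is at most $0.9$. Fix such a configuration. Probabilities below are conditional on it.

Put $G_+(s)=G(t+s)-G(t)$ and $q=1-G(t)$, so that $k\le nq$. The remaining observations $t+T_1<\dots<t+T_k$ satisfy $G_+(T_i)=qU_i$, where the $U_i$ are uniform order statistics. With $s_i=(i-m)_+/(nb)$, we have, up to null sets,

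$$\{S_+(b/(1-\eta))\le m\}=\{qU_i\ge G_+((1-\eta)s_i)\text{ for all }i\}.$$

Define

$$H(\eta)=P\{qU_i\ge G_+(s_i)-\eta s_i\,g(t+s_i)\text{ for all }i\}.$$

Since $G_+$ is concave,

$$H(\eta)\le P\{S_+(b/(1-\eta))\le m\},\quad\text{with equality at }\eta=0.\tag{4.2}$$

The constraints defining $H$ are linear in $(U,\eta)$, and $U$ is uniform on a simplex. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $H$ is log-concave. Moreover $H(0)>0$, because $G_+(s_i)\le(k-m)_+/n<q$.

Since $g$ converges locally uniformly to the continuous, strictly decreasing $f^*$, there are constants $s_0>0$ and $0<\eta_0<1$ such that, for large $n$ and all $t\in[u',v']$,

$$g(t+s_0)\ge b/2,\qquad G_+(s_0)\le(1-\eta_0)bs_0.$$

Use the first inequality for $s\le s_0$, and the second together with concavity for $s>s_0$. This gives

$$G_+(s)-\eta s\,g(t+s)\le(1-\tfrac12\eta)bs\qquad(s\ge0,\ 0<\eta\le\eta_0).$$

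As $q\ge k/n$, Lemma 4.1 now shows that

$$H(\eta)\ge1-e^{-\eta m/4},\qquad0<\eta\le\eta_0.\tag{4.3}$$

Define $\eta_1$ by $1-e^{-\eta_1m/4}=1.05\,H(0)$. Since $H(0)\le0.9$, we have $\eta_1\le80H(0)/m$. This is at most $\eta_0$ if $N_0$ is large. For $0<\eta\le\eta_1$, log-concavity and (4.3) yield

$$H(\eta)-H(0)\ge H(0)\log\frac{H(\eta)}{H(0)}\ge H(0)\frac{\eta}{\eta_1}\log1.05\ge\frac{\log1.05}{80}\,m_0\,\eta.\tag{4.4}$$

On the event $\{S_+(b)>m\ge S_+(b/(1-\eta))\}$, relation (4.1) gives $b\le f_n(t)\le b/(1-\eta)$. By (4.2), this event has conditional probability at least $H(\eta)-H(0)$. Integrate over the chosen configurations, using (4.4) and Fatou's lemma. Since $b\le M$, this proves the lemma in the first case.

*The second case.* Condition on the observations in $(t,1]$, and put $m=S_+$, $k=N(0,t]$ and $p=G(t)$. As before, with probability at least $0.1$ we have $k\ge np$, $m\ge m_0$, and conditional probability at most $0.9$ for $\{S_-\le m\}$.

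Let $G_-(s)=G(t)-G(t-s)$, continued linearly with slope $M$ for $s>t$. This function is convex, and $G_-(s)\ge bs$. The remaining observations $t-T_1>\dots>t-T_k$ satisfy $G_-(T_i)=pU_i$.

For $a\le b$, the term $s=t$ in $S_-(a)$ is at most $np-k\le0$. So, with $s_i=(m+i-1)/(nb)$,

$$\{S_-(b/(1+\eta))\le m\}=\{pU_i\le G_-((1+\eta)s_i)\text{ for all }i\}.$$

Now define

$$H(\eta)=P\{pU_i\le(1+\eta)G_-(s_i)\text{ for all }i\}.$$

By convexity of $G_-$, this is a lower bound for the probability of the preceding event, with equality at $\eta=0$. It is log-concave and positive at $0$. It satisfies (4.3), by Lemma 4.1 and $p\le k/n$. Hence (4.4) holds again.

On the event $\{S_-(b)>m\ge S_-(b/(1+\eta))\}$ we have $b/(1+\eta)\le f_n(t)\le b$, and we conclude as before. $\square$

**Lemma 4.3.** *There is $c_2>0$ with the following property for large $n$. Let $A\subset[u',v']$ be an open interval with $|A|\le c_2w$, and suppose that the hypotheses of Lemma 4.2 hold, with this $w$, at all $t\in A$. Then $A$ contains at most two points of the support of the measure $\mu=-dg$.*

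*Proof.* Otherwise there are three disjoint closed intervals $B_i\subset A$ with $\mu(B_i)>0$. Put

$$h(t)=\sum_{i=1}^3\alpha_i\,\mu(B_i\cap[t,1]).$$

Choose $\alpha\ne0$ to satisfy the two linear equations $\sum\alpha_i\mu(B_i)=0$ and $\int h=0$. Then $h$ vanishes outside $A$, $\|h\|_2>0$, and $g\pm\varepsilon h\in\mathcal F_M$ for small $\varepsilon$.

Write $L_\varepsilon=\|f_n-g-\varepsilon h\|_1$ and $\xi_i=(h/g)(X_i)$, where $X_1,\dots,X_n$ are the observations. Put $\Lambda_1=\sum_i\xi_i$ and $\Lambda_2=\sum_{i<j}\xi_i\xi_j$. With expectations taken under $g$, we have $R_n(g+\varepsilon h)=E\{L_\varepsilon\prod_i(1+\varepsilon\xi_i)\}$. So, for fixed $n$ and $\varepsilon\downarrow0$,

$$\begin{aligned}R_n(g+\varepsilon h)+R_n(g-\varepsilon h)-2R_n(g)={}&E(L_\varepsilon+L_{-\varepsilon}-2L_0)+\varepsilon E\Lambda_1(L_\varepsilon-L_{-\varepsilon})\\&+2\varepsilon^2E\Lambda_2L_0+O(\varepsilon^3).\end{aligned}\tag{4.5}$$

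For the first term, use $|y+z|+|y-z|-2|y|\ge|z|\,1\{|y|\le|z|/2\}$. By Lemma 4.2 and Fatou's lemma,

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}E(L_\varepsilon+L_{-\varepsilon}-2L_0)\ge\tfrac12c_0\sqrt{nw}\,\|h\|_2^2.$$

Put $\nu^2=\int h^2/g$ and $p=\int_Ag$. Then $E\Lambda_1^2=n\nu^2$, $E\Lambda_2^2\le n^2\nu^4/2$, and $\|h\|_1\le\nu\sqrt p$. Since $|L_\varepsilon-L_{-\varepsilon}|\le2\varepsilon\|h\|_1$, the second term in (4.5) is at most $2\varepsilon^2\nu^2\sqrt{np}$ in absolute value.

For the third term, recall the formula

$$f_n(t)=\inf_{0\le s<t}\ \sup_{y\ge t}\frac{F_n(y)-F_n(s)}{y-s}.$$

Deleting one observation, while keeping the weights $1/n$, lowers $f_n$ pointwise and lowers its integral by $1/n$. So moving one observation changes $L_0$ by at most $2/n$.

Let $\mathcal G$ record which observations fall in $A$, together with the values of all the others. Then $E(\Lambda_2\mid\mathcal G)=0$, since $\int h=0$. The inequality of Efron & Stein (1981) bounds a variance by half the sum of the mean squared effects of resampling one coordinate. It gives $\operatorname{Var}(L_0\mid\mathcal G)\le2N(A)/n^2$. Consequently

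$$|E\Lambda_2L_0|\le(E\Lambda_2^2)^{1/2}\{E\operatorname{Var}(L_0\mid\mathcal G)\}^{1/2}\le\nu^2\sqrt{np}.$$

The lower limit of (4.5), divided by $\varepsilon^2$, is thus at least

$$\|h\|_2^2\,\big\{\tfrac12c_0\sqrt{nw}-4b_0^{-1}\sqrt{nM|A|}\big\}.$$

This is positive if $c_2$ is small, contradicting the maximality of $g$. $\square$

*Proof of Theorem 4.1.* Let $w_0$ be the largest power of $\frac12$ not exceeding $n^{-1/3}$. Call a dyadic interval of length $w$ *good* if the drop of $g$ over the concentric interval of length $3w$ is at most $(nw)^{-1/2}$, and *bad* otherwise.

Start with the dyadic intervals of length $w_0$ that meet $[u,v]$. There are at most $2n^{1/3}$ of them, and they lie in $[u',v']$ for large $n$. Bisect bad intervals repeatedly. Since $g\to f^*$ locally uniformly, all intervals of length at most $2N_0/n$ are good for large $n$. So the procedure ends with good intervals of length at least $N_0/n$.

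At any one length $w$, the drops over the tripled intervals sum to at most $3M$. Hence at most $3M\sqrt{nw}$ intervals of that length are bisected. Summing over dyadic $w\le w_0$, we end with at most $(2+11M)n^{1/3}$ intervals.

Divide each of them into $\lceil1/c_2\rceil$ equal parts. Lemma 4.3 applies to the interior of every part. Thus the support of $-dg$ has at most $Cn^{1/3}$ points in $[u,v]$. This proves that $g$ is a step function there, and gives the upper bound.

For the lower bound, Lemma 2.1(a) gives

$$R_n(g)\le EL([0,u])+EL([u,v])+EL([v,1]).$$

By Theorem 3.2, and by (3.4) applied to the two outer intervals,

$$\liminf n^{1/3}EL([u,v])\ge\kappa\int_u^v|\tfrac12(f^*)'f^*|^{1/3}>0.$$

If $g$ has $k$ jumps in $[u,v]$, cut at these jumps. Lemma 2.1(a),(b) and (3.1) give $EL([u,v])\le C\sqrt{(k+1)/n}$. Hence $k\ge cn^{1/3}$ for large $n$. Since the sequence of maximizers was arbitrary, the theorem follows. $\square$

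Two matters are left open. Theorem 4.1 does not describe the maximizers in shrinking neighbourhoods of $0$ and $1$. Nor do we know whether their steps are locally of equal size, which would reduce the computation of $\kappa$ to a maximization over one parameter.
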